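# The Boolean Solution Problem Modulo a Theory: Where Decidability Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean solution problem asks for formulas that make a given formula valid when they replace its unknown predicates. We consider first-order problems and solutions, with unknowns of any arity, and determine the background theories modulo which solvability is decidable. For an arbitrary consistent theory, this holds exactly if the theory is recursively axiomatizable and its unsolvable problems are refuted in a uniformly decidable family of finite or ω-categorical models with computable numbers of types. For finitely axiomatized theories, when problems may use additional unary predicates and constants, there is a structural dichotomy: solvability is decidable exactly if the models have bounded shrub-depth. Solutions can then be obtained from finite instances by Craig interpolation. For universal theories in a finite relational vocabulary, the dichotomy holds without additional symbols. We also characterize the decidable theories for which the weakest precondition of solvability can be computed.

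## 1 Introduction

Schröder's algebra of logic [17] treats an equation in two steps. Eliminating the unknowns gives the *resultant*, which says when the equation can be solved. A solution is then written down in terms of the known classes. Behmann [3] pursued this program for monadic logic. Wernhard [19] formulated it for predicate logic in general: given $F[\mathbf p]$, find formulas $\mathbf G$ such that $F[\mathbf G]$ is valid. He showed that validity of $\exists\mathbf p\,F$ characterizes solvability in suitable formula classes, and that one solution yields a most general one.

In first-order logic the resultant no longer tells whether that one solution exists. For example, every equivalence relation has a set of representatives, but no formula defines one. Earlier decidability results restrict the shape of the problem or the solution. Eberhard, Hetzl and Weller [5] consider quantifier-free solutions. They prove decidability for quantifier-free problems and undecidability for one block of quantifiers. Hetzl and Zivota [9] decide a class of affine problems. Achammer, Hetzl and Schmidt [1] extract witnesses from terminating elimination runs.

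Here we admit all first-order problems and solutions, with unknowns of any arity, and classify the *background theories*. We obtain three results.

1. For a consistent theory in a computable vocabulary, solvability is decidable exactly if the theory is recursively axiomatizable and has an effective family of ω-categorical test models (Theorem 5). For a complete theory this means that it is decidable and ω-categorical, with computable numbers of types. Finite structures count as ω-categorical.
2. For a decidable theory, the weakest precondition of solvability is computable exactly if one can compute, for each arity, finitely many formulas that exhaust the parameter-free definable relations in every model (Theorem 7).
3. For a finitely axiomatized theory, with additional unary predicates and constants allowed in problems, solvability is decidable exactly if the models have bounded shrub-depth (Theorem 10). For universal theories in a finite relational vocabulary, the additional symbols and the finiteness of the axiom set can be dropped.

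The third result bears on the question in [19] whether solutions can be found on sufficiently large quantifier expansions. In the setting of that result, searching for symmetric solutions over finite domains is a complete method for the theories of bounded shrub-depth, and for no others.

Theorem 5 is analogous to Ershov's criterion for decidable theories in terms of effective families of completions [6]. Shrub-depth was introduced for graphs by Ganian et al. [8]. Our algorithm prunes repeated parts of a model, as do the kernels of Gajarský and Hliněný [7]. The pruning must here be independent of any chosen decomposition, since otherwise solutions would not lift to definable relations. For undecidability we need that unbounded shrub-depth produces long definable paths. For graphs this is due to Ossona de Mendez, Pilipczuk and Siebertz [13] and, without added colors, to Mählmann [12]. We need arbitrary arities and therefore include a proof. It uses Mählmann's idea of taking many copies of a path, and decompositions over a model as studied in [2, 4, 11, 16].

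Sect. 2 fixes notation. Sect. 3 treats arbitrary theories. The dichotomy is stated in Sect. 4. Sect. 5 gives its algorithm, Sect. 6 the undecidability argument, and Sect. 7 the structural argument that joins them. Sect. 8 concludes.

## 2 Notation and Preliminaries

### 2.1 Solutions Modulo a Theory

We use first-order logic with equality over computable vocabularies. Structures are non-empty. *Definable* means definable without parameters, and *definable over $C$* allows parameters from $C$. Bound variables are renamed on substitution. For standard model theory see [10].

**Definition 1 (Solution Modulo a Theory).** Let $T$ be a set of sentences over a vocabulary $\sigma$. A *problem* $F[\mathbf p]$ is a first-order sentence over $\sigma$ and a sequence $\mathbf p$ of further predicates, the *unknowns*. A *solution modulo $T$* is a sequence $\mathbf G$ of first-order $\sigma$-formulas, with free variables matching the arguments of the unknowns, such that $T\models F[\mathbf G]$. The set of problems that have such a solution is $\mathrm{SOL}(T)$.

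For finite $T$ this concerns the problem $(\bigwedge T\to F)[\mathbf p]$ of [19]. There, solutions may also contain fresh symbols. For first-order solutions this amounts to adding one constant to $\sigma$: fresh predicates can be replaced by $\bot$, fresh functions by projections, and all fresh constants by a single one.

**Definition 2 (Countermodel).** A $\sigma$-structure $M$ *solves* $F$ if $M\models F[\mathbf G]$ for some $\mathbf G$. Otherwise it is a *countermodel* of $F$.

A finite structure in a finite vocabulary solves $F$ exactly if $F$ can be satisfied in it by relations invariant under all automorphisms. In a disjunction of problems we take the unknowns to be disjoint. Thus $M$ solves $F\lor F'$ exactly if it solves one of the two.

**Proposition 3 (Gluing).** $F\in\mathrm{SOL}(T)$ if and only if no model of $T$ is a countermodel of $F$.

*Proof.* If there is no such countermodel, compactness gives $\mathbf G^1,\dots,\mathbf G^n$ with $T\models\bigvee_jF[\mathbf G^j]$. Define $\mathbf G$ by cases to agree with the first $\mathbf G^j$ for which $F[\mathbf G^j]$ holds. This is the combination from [5, 19]. The converse is immediate. ∎

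### 2.2 Runs of Machines as Solutions

Turing machines $e$ are deterministic and start at the left end of an empty one-way tape. They have an accepting and a rejecting state, both persistent. No decidable set contains all accepting machines and no rejecting one.

Fix $d\ge1$. The sentence $\mathrm{RUN}_e$ has a $d$-ary unknown $D$ and $2d$-ary unknowns $\preceq$ and $\mathbf q$. It states the following.

- $\preceq$ is a total preorder on the non-empty set $D$. Its classes are called *levels*. There is a first level, and every level that is not last has an immediate successor.
- $\mathbf q$ assigns to each pair of levels, read as time and position, a tape symbol and possibly a state.
- The first row is the initial configuration, and each successor row follows by the local transition rule of $e$. A missing right neighbor counts as blank.
- The rejecting state occurs nowhere.

The sentence $\mathrm{ACC}_e$ states that the accepting state occurs.

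**Proposition 4 (Runs).**

(i) Suppose $e$ accepts after $N$ steps and $\preceq$ has a finite number $n\ge1$ of levels. Then the table of the run satisfies $\mathrm{RUN}_e$, and also $\mathrm{ACC}_e$ if $n>N$. Its relations $\mathbf q$ are unions of products of levels.

(ii) If $e$ rejects after $N$ steps, every model of $\mathrm{RUN}_e$ has at most $N$ levels and falsifies $\mathrm{ACC}_e$.

*Proof.* At time $i$ the head is at a position $\le i$. By induction on time, the entries at levels with finitely many predecessors are those of the actual run. Both statements follow. ∎

## 3 Arbitrary Theories

### 3.1 Decidability Requires ω-Categorical Countermodels

Let $\tau_d(M)\in\mathbb N\cup\{\infty\}$ be the number of complete $d$-types of the theory of $M$. Following Ryll-Nardzewski's theorem, we call $M$ *ω-categorical* if all $\tau_d(M)$ are finite. This includes finite structures.

Let $\mathrm{PART}^d_j$ state that $j$ unknowns of arity $d$ are non-empty and pairwise disjoint. A structure $M$ solves it exactly if $\tau_d(M)\ge j$. Let $\mathrm{HALT}^d_e=\mathrm{RUN}_e\land\mathrm{ACC}_e$. If $e$ accepts after $N$ steps, every $M$ with $\tau_d(M)>N$ solves $\mathrm{HALT}^d_e$, by taking $N+1$ disjoint definable sets as levels. If $e$ rejects, no structure solves it.

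**Theorem 5 (Criterion for Decidability).** For a consistent theory $T$ the following statements are equivalent.

(a) $\mathrm{SOL}(T)$ is decidable.

(b) $T$ is recursively axiomatizable and has ω-categorical models $M_0,M_1,\dots$ such that

- $M_i\models\varphi$ is decidable from $i$ and $\varphi$,
- $\tau_d(M_i)$ is computable from $i$ and $d$, and
- every problem outside $\mathrm{SOL}(T)$ has a countermodel among the $M_i$.

*Proof.* Assume (b). Then $\mathrm{SOL}(T)$ is recursively enumerable. Given $i$ and $d$, search for $\tau_d(M_i)$ formulas that define disjoint non-empty sets in $M_i$. Every definable $d$-ary relation is a union of these sets. So we can decide whether $M_i$ solves a given problem, and the complement of $\mathrm{SOL}(T)$ is recursively enumerable too.

Assume (a). Problems without unknowns show that the consequences of $T$ are decidable. We claim:

$$\text{If } F\notin\mathrm{SOL}(T)\text{ and } d\ge1,\text{ then } F\lor\mathrm{PART}^d_j\notin\mathrm{SOL}(T)\text{ for some } j.$$

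Otherwise every model of $T$ that is a countermodel of $F$ has infinitely many $d$-types. By Prop. 3, $F\lor\mathrm{HALT}^d_e$ is then solvable whenever $e$ accepts. It is unsolvable whenever $e$ rejects. This contradicts (a) and proves the claim.

Enumerate the $\sigma$-sentences as $\varphi_1,\varphi_2,\dots$ Given an unsolvable problem $F_0$, compute unsolvable problems $F_1,F_2,\dots$ as follows. Let $j_d$ be least such that $F_{d-1}\lor\mathrm{PART}^d_{j_d+1}$ is unsolvable. Then choose $\psi_d\in\{\varphi_d,\neg\varphi_d\}$ such that
$$F_d=F_{d-1}\lor\mathrm{PART}^d_{j_d+1}\lor\neg\psi_d$$
is unsolvable. Every model of $T$ that is a countermodel of $F_d$ is a countermodel of $F_{d-1}$ and satisfies $\psi_d$. It has at most $j_d$ types of $d$-tuples, and at least $j_d$ by minimality.

The union of $T$ and all sentences $\neg F_d[\mathbf G]$ is finitely satisfiable. A model $M$ of it is a countermodel of $F_0$, satisfies all $\psi_d$, and has $\tau_d(M)=j_d$. These data are computable uniformly in $F_0$. Letting $F_0$ run through the unsolvable problems gives (b). ∎

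**Corollary 6 (Complete Theories).** For a complete consistent theory $T$, the set $\mathrm{SOL}(T)$ is decidable if and only if $T$ is decidable and ω-categorical and $d\mapsto\tau_d$ is computable.

Thus solvability is decidable modulo dense linear orders without endpoints and modulo atomless Boolean algebras. It is undecidable modulo Presburger arithmetic and modulo real closed fields. The last condition of the corollary is not redundant, by an example of Schmerl [18].

### 3.2 Computing the Weakest Precondition of Solution Existence

A $\sigma$-sentence $A$ is a *precondition* of $F$ if $A\to F$ is solvable modulo $T$. It is a *weakest* one if every precondition implies it modulo $T$. Each $F[\mathbf G]$ is a precondition. So a weakest precondition is a sentence that holds in exactly those models of $T$ that solve $F$. It plays the role of Schröder's resultant.

**Theorem 7 (Computability of Weakest Preconditions).** For a theory $T$ with decidable consequences the following statements are equivalent.

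(a) Every problem has a weakest precondition, and one can be computed from the problem.

(b) From $d$ one can compute a finite set $\Delta_d$ of formulas such that, in every model of $T$, every definable $d$-ary relation is defined by a member of $\Delta_d$.

*Proof.* Given (b), take the disjunction of the sentences $F[\mathbf G]$ with components from the sets $\Delta_d$.

Given (a), we can decide whether some model of $T$ solves a given problem. If $\tau_d$ were unbounded on the models of $T$, applying this to $\mathrm{HALT}^d_e$ would separate accepting from rejecting machines. So $\tau_d$ is bounded, and the problems $\mathrm{PART}^d_j$ let us find its maximum. For each $j$ up to the maximum, compute a weakest precondition $A_j$ of $\mathrm{PART}^d_j$ and search for a solution of $A_j\to\mathrm{PART}^d_j$. In a model with $\tau_d=j$, the components of this solution isolate the $d$-types. Let $\Delta_d$ consist of all disjunctions of the formulas found. ∎

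Condition (b) holds for monadic logic with equality in a finite vocabulary, and for vector spaces over a fixed finite field. In both cases tuples with the same quantifier-free type are conjugate under an automorphism.

## 4 A Dichotomy for Finitely Axiomatized Theories

### 4.1 Tree-Models

From now on vocabularies are finite. For the next definition, functions and constants are represented by their graphs. The number $r\ge2$ bounds the arities of the resulting predicates.

**Definition 8 (Tree-Model, Bounded Shrub-Depth).** Let $X$ be a subset of a structure $M$. Consider a labeling of $X$ with at most $m$ labels, and equivalence relations ${\sim_0}\supseteq\dots\supseteq{\sim_h}$ on $X$, where $\sim_0$ is total and $\sim_h$ is equality. The *pattern* of a tuple lists the labels of its entries and the relations $\sim_i$ between them.

These data are an *$(h,m)$-tree-model of $X$* if tuples from $X$ with the same pattern have the same quantifier-free type over $M\setminus X$. A theory has *bounded shrub-depth* if, for some $h$ and $m$, each of its models $M$ has an $(h,m)$-tree-model with $X=M$.

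For graphs this is the notion of [8]. It suffices to check tuples of length at most $r$. Tree-models pass to substructures, and $h$ and $m$ can be increased. By compactness, a structure has an $(h,m)$-tree-model if all its finite substructures do. The *table* of a tree-model lists which atoms hold for which patterns of length at most $r$. There are finitely many tables for given $h$ and $m$.

The following is a special case of a theorem of Pouzet [15].

**Proposition 9 (Finitely Many Obstructions).** Let $\mathcal D$ be a class of finite relational structures with $(h,m)$-tree-models, closed under isomorphism and substructures. Up to isomorphism, $\mathcal D$ has finitely many minimal non-members. In particular, having an $(h,m)$-tree-model is expressed by a first-order sentence.

*Proof.* By $h$ applications of Higman's lemma, trees of height $h$ with finitely many leaf labels are well-quasi-ordered by embedding. Including the table in the labels shows that members of $\mathcal D$, colored from a fixed finite set, are well-quasi-ordered by embedding.

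Suppose $U_1,U_2,\dots$ are minimal non-members of increasing size. Then $\mathcal D$ has members of every size. Order each domain linearly, and order the ground atoms first by predicate and then lexicographically. Choose $V_i\in\mathcal D$ on the domain of $U_i$ that agrees with $U_i$ on the longest possible initial segment of atoms. Let $R_i(\bar v_i)$ be the first disagreement. Color each element by its comparisons with the entries of $\bar v_i$.

For some $i<j$ we have $R_i=R_j$ and a color-preserving embedding $f\colon V_i\to V_j$. It maps $\bar v_i$ to $\bar v_j$, and atoms before $R_i(\bar v_i)$ to atoms before $R_j(\bar v_j)$. The pullback of $U_j$ along $f$ is isomorphic to a proper substructure of $U_j$, so it belongs to $\mathcal D$. It agrees with $U_i$ up to and including $R_i(\bar v_i)$. This contradicts the choice of $V_i$. ∎

### 4.2 Statement of the Dichotomy

A *unary extension* of $\sigma$ adds finitely many unary predicates and constants. Problems and solutions over it may use these symbols, on which $T$ imposes no conditions.

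**Theorem 10 (Dichotomy).** Let $T$ be a finite set of sentences over a finite vocabulary $\sigma$. The following statements are equivalent.

(a) It is decidable, given a unary extension of $\sigma$ and a problem over it, whether the problem is solvable modulo $T$.

(b) $T$ has bounded shrub-depth.

(c) Over every unary extension, every problem that is unsolvable modulo $T$ has a finite countermodel satisfying $T$.

If they hold, the problem in (a) is decidable in elementary time. If they fail, one additional unary predicate suffices for undecidability.

If $\sigma$ contains only predicates and $T$ is a possibly infinite set of universal sentences, then (a), (b) and (c) are again equivalent, and they hold if and only if $\mathrm{SOL}(T)$ over $\sigma$ itself is decidable.

The proof is completed in Sect. 7.4.

**Example 11 (Both Sides of the Dichotomy).** Solvability is decidable modulo any fixed number of nested equivalence relations. It is undecidable modulo linear orders, modulo two arbitrary equivalence relations, and modulo one unary function. These three theories have the long paths of Sect. 6.

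The theory of one equivalence relation separates Theorems 7 and 10. Consider the problem that asks for a linear ordering of the classes. A finite model solves it exactly if its classes have pairwise different sizes. No first-order sentence expresses this, so there is no weakest precondition.

## 5 Solving by Passing to Skeletons

In this section $M$ is any relational structure. Fix $s\ge1$ and $t\ge2s+r+4$.

### 5.1 Cells and Skeletons

**Definition 12 (Twins, Cells).** A *swap* of two disjoint non-empty sets is an automorphism of order two that interchanges them and fixes all other elements. Two sets are *twins* if they are equal or have a swap. A non-empty set of at most $s$ elements is *movable* if it belongs to a family of at least $t$ pairwise disjoint twins. A *cell* is a minimal movable set.

If $A,B,C$ are pairwise disjoint, $\alpha$ swaps $A,B$, and $\beta$ swaps $B,C$, then $\alpha\beta\alpha$ swaps $A,C$.

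**Proposition 13 (Splitting of Swaps).** Let $A$ be movable with family $A,A_1,A_2,\dots$, and let $\alpha_j$ swap $A$ and $A_j$. Let $A'$ be movable with $D=A\cap A'\ne\emptyset$. Then the map that agrees with $\alpha_j$ on $D\cup\alpha_jD$ and fixes everything else is an automorphism. Hence $D$ is movable, and so is $A\setminus D$ if it is non-empty.

*Proof.* Renumber so that $A_1$ is disjoint from $A'$. Since $t>2s$, the set $A'$ has a twin $A''$ disjoint from $A'\cup A\cup A_1$. Let $\beta$ swap $A'$ and $A''$, and put $D_j=\alpha_jD$.

The supports of $\alpha_1$ and $\beta$ meet exactly in $D$. So $(\alpha_1\beta)^2$ permutes $x,\alpha_1x,\beta x$ cyclically for each $x\in D$, and fixes everything else. Let $J$ be the set of indices $j$ for which $A_j$ misses $A''$. Then $1\in J$ and $|J|\ge r+3$. Conjugation with $\alpha_1\alpha_j\alpha_1$, for $j\in J\setminus\{1\}$, gives the corresponding 3-cycle on $D,D_j,\beta D$.

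These 3-cycles generate all even permutations of the copies $D$, $\beta D$ and $D_j$ for $j\in J$. On a given tuple of length at most $r$, the transposition $(D\,D_1)$ agrees with $(D\,D_1)(D_i\,D_j)$ for two further copies that miss the tuple. Hence $(D\,D_1)$ is an automorphism. Conjugation gives $(D\,D_j)$ for every $j$. Composing this with $\alpha_j$ swaps $A\setminus D$ and $A_j\setminus D_j$. ∎

Consequently cells are pairwise disjoint, and every movable set is a union of cells. Twinship is an equivalence relation on cells, and each of its classes has at least $t$ members.

An *$(s,t)$-skeleton* of $M$ is a substructure consisting of exactly $t$ cells from each twin class and all elements outside cells. Skeletons exist. A swap of sets of size at most $s$ is specified by two bounded tuples. Hence a first-order sentence $\mathrm{SK}(U)$ states that a unary predicate $U$ is a skeleton.

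### 5.2 Lifting Solutions by Interpolation

**Proposition 14 (Lifting).** Let $F[\mathbf p]$ have at most $t$ variables and unknowns of arity at most $t$. From $\mathbf G$ one can compute $\mathbf H$ such that, for every $M$ and every $(s,t)$-skeleton $U$ of $M$,
$$U\models F[\mathbf G]\quad\text{implies}\quad M\models F[\mathbf H].$$

*Proof.* Let $\Gamma$ be the group generated by the swaps of cells. We use three facts.

1. If $\bar a$ has fewer than $t$ entries, all in $U$, and $b\in M\setminus U$, then some swap of cells fixes $\bar a$ and moves $b$ into $U$. Indeed, the cell of $b$ has a twin in $U$ that misses $\bar a$.
2. For skeletons $U,U'$, some automorphism maps $U$ to $U'$, fixes $U\cap U'$ pointwise, and agrees on each finite set with a member of $\Gamma$. To obtain it, pair off the cells of $U\setminus U'$ and $U'\setminus U$ within each twin class, and swap all pairs.
3. Tuples $\bar a,\bar b$ from $U$ in the same $\Gamma$-orbit are conjugate under an automorphism of $U$. If $\gamma\bar a=\bar b$, compose $\gamma$ with the map that fact 2 gives from $\gamma U$ to $U$.

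For a component $G$ of $\mathbf G$ of arity $n$, let $G^U$ be the relation it defines in $U$. Let $P$ be the closure of $G^U$ under $\Gamma$. By fact 3, $P\cap U^n=G^U$. The group $\Gamma$ acts by automorphisms on $(M,\mathbf P)$. By fact 1 and induction on formulas, $(M,\mathbf P)$ and $(U,\mathbf G^U)$ agree on formulas with at most $t$ variables and parameters in $U$. So $(M,\mathbf P)\models F$ if $U\models F[\mathbf G]$.

It remains to define $P$. By fact 1, a tuple lies in $P$ exactly if a product of at most $n$ swaps of cells maps it into $G^U$. This is expressed by a first-order formula $G'(\bar x;U)$. By fact 2, $P$ does not depend on $U$. Therefore
$$\mathrm{SK}(U)\land G'(\bar x;U)\ \models\ \mathrm{SK}(U')\to G'(\bar x;U').$$
A Craig interpolant $H(\bar x)$ contains neither $U$ nor $U'$. Since skeletons exist, it defines $P$ in every $M$. ∎

### 5.3 Reduction to Finite Instances

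**Proposition 15 (Shrinking).** Let $M$ have an $(h,m)$-tree-model whose $\sim_i$-classes have at most $s$ elements, where $i\ge1$. Let $c$ be the number of isomorphism types of sets of at most $s$ elements with $h$ equivalence relations and $2m$ labels. Then every $(s,t)$-skeleton $U$ meets every $\sim_{i-1}$-class in at most $stc$ elements.

*Proof.* Regard membership in $U$ as part of the label. Otherwise some $\sim_{i-1}$-class contains $t+1$ isomorphic $\sim_i$-classes $A,A_1,\dots,A_t$ that meet $U$. Interchanging $A$ and $A_j$ along an isomorphism preserves patterns, so it is a swap $\alpha_j$. Thus $A$ is movable.

Let $D\subseteq A$ be the cell of an element of $A\cap U$. By Prop. 13, the cells $D,\alpha_1D,\dots,\alpha_tD$ are twins. They all meet $U$, hence lie in $U$. But $U$ contains only $t$ cells of each twin class. ∎

**Algorithm 16 (SOLVE-BY-SKELETONS).** Let $T$ be finite, and let its models have $(h,m_0)$-tree-models.

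*Input:* A unary extension with $u$ new symbols, and a problem $F$ over it.

*Method:*

1. Replace functions and constants by their graphs, and add to $T$ the axioms saying that these are graphs of functions. Let $F^*$ be the resulting form of $\bigwedge T\to F$. Let $k$ bound its number of variables and the arities of its unknowns. Put $m=m_02^u$.
2. Put $s_h=1$. For $i=h,\dots,1$ put $t_i=k+2s_i+r+4$ and $s_{i-1}=s_it_ic_i$, where $c_i$ is the number from Prop. 15 for $s_i$.
3. For every structure of size at most $s_0$, test whether $F^*$ can be satisfied by automorphism-invariant relations. If a test fails, report that $F$ is unsolvable.
4. Otherwise define these relations by formulas. Combine them by cases into a sequence $\mathbf G^0$ that works in all structures of size at most $s_0$.
5. For $i=1,\dots,h$ obtain $\mathbf G^i$ from $\mathbf G^{i-1}$ by Prop. 14 for $(s_i,t_i)$.

*Output:* The solution $\mathbf G^h$, translated back to the original vocabulary.

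A structure that fails in step 3 satisfies $T$, because otherwise $F^*$ holds in it trivially. So it is a finite countermodel of $F$ satisfying $T$.

Suppose that no test fails, and let $M_h$ be a model of $T$ over the extension. It has an $(h,m)$-tree-model. Let $M_{i-1}$ be an $(s_i,t_i)$-skeleton of $M_i$, with the inherited tree-model. By Prop. 15 and downward induction, the $\sim_i$-classes of $M_i$ have at most $s_i$ elements. Hence $|M_0|\le s_0$. By Prop. 14 and upward induction, $M_i\models F^*[\mathbf G^i]$. So the output is a solution.

For fixed $T$, the number $s_0$ is bounded by a tower of exponentials of fixed height in the input size. Steps 1–3 therefore take elementary time.

## 6 Undecidability Through Long Paths

**Definition 17 (Long Paths).** A theory has *long paths* if there is a formula $\varepsilon(\bar x,\bar y)$, with $|\bar x|=|\bar y|$, such that the directed graphs it defines in the models have arbitrarily large finite distances.

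**Proposition 18 (Long Paths Imply Undecidability).** If $T$ has long paths, then $\mathrm{SOL}(T)$ is undecidable.

*Proof.* Let $d=|\bar x|$. Give all unknowns of $\mathrm{RUN}_e$ an additional $d$-tuple $\bar z$ of arguments, and put
$$F_e=\forall\bar z\,\big(\mathrm{RUN}_e\land\mathrm{REACH}\land(\mathrm{ACC}_e\lor\mathrm{CLOSED})\big).$$
Here REACH says that the first level is $\{\bar z\}$ and that every other member of $D$ has an $\varepsilon$-predecessor on a lower level. CLOSED says that $D$ is closed under $\varepsilon$-successors.

Suppose $e$ accepts after $N$ steps. Let $D$ consist of the tuples at distance at most $N$ from $\bar z$, preordered by distance, and let $\mathbf q$ describe the run. These relations are uniformly first-order definable. If there are $N+1$ levels, $\mathrm{ACC}_e$ holds. If there are fewer, CLOSED holds. So $F_e$ is solvable.

Suppose $e$ rejects after $N$ steps, and let $F_e$ hold in some expansion of a model. By Prop. 4, for each $\bar z$ there are at most $N$ levels and CLOSED holds. So $D$ contains all tuples reachable from $\bar z$, and by REACH they have distance less than $N$. A model with a finite distance of at least $N$ is therefore a countermodel.

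Thus a decision procedure would separate accepting from rejecting machines. ∎

## 7 From the Absence of Long Paths to Tree-Models

**Proposition 19 (Existence of Tree-Models).** A universal theory in a finite relational vocabulary that has no long paths has bounded shrub-depth.

Fix such a theory $T$. By Prop. 9 and compactness, it suffices to show that each model has some tree-model. Finite models do. Again by Prop. 9, we may pass to an elementary extension. So let $\Omega$ be an infinite, $\aleph_1$-saturated and strongly $\aleph_1$-homogeneous model of $T$. The letter $M$ now denotes countable elementary substructures of $\Omega$. We abbreviate *quantifier-free* as *qf*.

### 7.1 Independence and Links

**Proposition 20 (Stability).** No qf formula has the order property in $\Omega$.

*Proof.* Otherwise Ramsey's theorem and compactness give a qf formula $\psi$, a tuple $\bar c$, and a sequence of pairwise disjoint $d$-tuples $\bar a_i$, indiscernible over $\bar c$, such that $\psi(\bar a_i,\bar a_j,\bar c)$ holds exactly if $i<j$. The substructure on $\bar c,\bar a_0,\dots,\bar a_n$ is a model of $T$.

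In it, join $\bar x\bar w$ to $\bar y\bar w$ if $\psi(\bar z,\bar x,\bar w)\leftrightarrow\psi(\bar z,\bar y,\bar w)$ for all $\bar z$ disjoint from $\bar x\bar y$. By indiscernibility, $\bar a_i\bar c$ is joined to $\bar a_{i+1}\bar c$. A path from $\bar a_0\bar c$ to $\bar a_n\bar c$ must meet each $\bar a_j$ with $0<j<n$, because $\psi(\bar a_j,\cdot,\bar c)$ distinguishes its ends. So it has at least $(n-1)/d$ vertices, and $T$ has long paths. ∎

Write $A\perp_MB$, or just $A\perp B$, if every qf formula over $M\cup B$ that is satisfied by a tuple from $A$ is satisfied by a tuple from $M$. We use these facts from local stability theory [14, Chap. 1, Sect. 2]:

- The relation $\perp$ is symmetric.
- The qf type of a tuple over $M$ has exactly one complete qf extension over $\Omega$ that is finitely satisfiable in $M$.
- For each atom $\psi(\bar x,\bar y)$, the instances of $\psi$ in this extension are defined by a Boolean combination of boundedly many formulas $\psi(\bar m,\bar y)$ with $\bar m$ from $M$.

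They have the following consequences.

**(I1)** $A\perp B$ holds if it holds for all pairs of subsets with at most $r$ elements in total. This is because qf types are determined by atoms.

**(I2)** If $\bar a\perp\bar b$, the qf type of $\bar a\bar b$ over $M$ is determined by those of $\bar a$ and $\bar b$ over $M$.

**(I3)** For tuples of bounded length there is a finite list of qf formulas with the following property. If $\bar u\not\perp\bar v$, then for some listed $\chi$ and some $\bar c$ from $M$, the formula $\chi(\bar x,\bar v,\bar c)$ holds of $\bar u$ and of no tuple from $M$. Take $\chi$ to say that an atom disagrees with its definition for the type of $\bar v$.

**(I4)** $A\perp B$ and $A\cup B\perp C$ imply $A\perp B\cup C$. In a true formula, replace first the entries from $C$ and then those from $B$ by elements of $M$.

A *link* over $M$ is a non-empty set of at most $r$ elements of $\Omega\setminus M$ that has no partition into two non-empty independent parts. A *component* over $M$ is a class of the transitive closure of "lying in a common link".

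**Proposition 21 (Independence via Links).** Disjoint sets $A,B\subseteq\Omega\setminus M$ are independent if and only if no link contained in $A\cup B$ meets both.

*Proof.* The forward direction is clear. For the converse, by (I1) assume $|A\cup B|\le r$ and use induction on this size. If both sets are non-empty, their union is not a link, so it splits into non-empty parts $S_1\perp S_2$. Put $A_i=A\cap S_i$ and $B_i=B\cap S_i$. By induction $A_i\perp B_i$. By (I4), $A_1\perp B_1\cup S_2$ and $A_2\perp B_2\cup S_1$. In a true formula we can therefore replace first the entries from $A_1$ and then those from $A_2$ by elements of $M$. ∎

In particular, every union of components is independent of its complement.

**Proposition 22 (Short Chains).** There is $\ell$ such that, for all $X\subseteq\Omega\setminus M$, two elements joined by a chain of overlapping links within $X$ are joined by such a chain of at most $\ell$ links.

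*Proof.* Suppose a shortest such chain from $a$ to $b$ has links $e_1,\dots,e_n$. Replace $X$ by their union. Call elements *adjacent* if they lie in a common link within $X$. Elements of $e_i$ have distance $i-1$ or $i$ from $a$. So each element is adjacent to at most $5r$ elements, itself included.

Choose copies $X_0=X,X_1,X_2,\dots$ with the same type over $M$, each independent of the preceding ones. They are pairwise disjoint. The substructure $K=M\cup\bigcup_jX_j$ is a model of $T$, and each link in $K$ lies in a single copy. For $\bar v$ from $X$, let $\bar v^j$ be its copy in $X_j$.

Put $k_0=r+r2^r$ and $k_1=10rk_0$. Each link $e\subseteq X$ has a set $c_e\subseteq M$, with $|e\cup c_e|\le k_0$, such that the following holds. For every partition of $e$ into non-empty parts $\bar u,\bar v$ and every $j\ge1$, the tuples $\bar u\bar v$ and $\bar u^j\bar v$ have different qf types over $c_e$. The parameters of one atom for each partition suffice, and by (I2) they do not depend on $j$.

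Let $Z\subseteq K$ have at most $k_0$ elements. Call a subset $V\subseteq Z$, enumerated as $\bar v$, *detachable* from $Z$ if the following holds. For every set $W$ of at most $k_1$ elements, there are a tuple $\bar v'$ disjoint from $W$ and a set $S$ of at most $k_1$ elements disjoint from $Z\setminus V$, such that $\bar v$ and $\bar v'$ have the same qf type over $K\setminus S$.

Let $\varepsilon(x,y)$ say that some such $Z$ contains $x$ and $y$ and has no detachable subset containing $x$ but not $y$. This is a first-order formula that does not depend on $n$.

*If $x\in X$ and $\varepsilon(x,y)$, then $y\in X$ and $y$ has distance at most $k_0$ from $x$.* Given $Z$, let $V$ consist of the elements reachable from $x$ by adjacency within $Z\cap X$. Given $W$, choose $X_j$ disjoint from $W\cup Z$ and put $\bar v'=\bar v^j$. Let $S$ consist of the elements adjacent to $\bar v$ or to $\bar v'$ in their copies. Then $S$ misses $Z\setminus V$. By Prop. 21 both tuples are independent of $K\setminus S$, so by (I2) they have the same qf type over it. Thus $V$ is detachable, and $y\in V$.

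*If $x,y$ lie in a link $e\subseteq X$, then $\varepsilon(x,y)$.* Take $Z=e\cup c_e$, and suppose a detachable $V$ contains $x$ but not $y$. Enumerate $e\setminus V$ as $\bar u$ and $c_e\setminus V$ as $\bar c$. Let $W$ be the set of elements adjacent to $\bar u$, and obtain $\bar v'$ and $S$. Choose $j\ge1$ such that $X_j$ misses $S$ and $\bar v'$. Both $\bar u$ and $\bar u^j$ are independent of $\bar v'$. Hence
$$\bar v\bar u\bar c,\qquad\bar v'\bar u\bar c,\qquad\bar v'\bar u^j\bar c,\qquad\bar v\bar u^j\bar c$$
all have the same qf type. This contradicts the choice of $c_e$.

So the $\varepsilon$-distance from $a$ to $b$ in $K$ is finite and at least $n/k_0$. Since $T$ has no long paths, $n$ is bounded. ∎

### 7.2 Components Are Definable

In the next two propositions, *type* without qualification means complete first-order type.

**Proposition 23 (Separation).** If $a,b\notin M$ and the type of $b$ over $Ma$ is finitely satisfiable in $M$, then $a$ and $b$ lie in different components.

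*Proof.* The type of $b$ over $Ma$ is the average type of a non-principal ultrafilter $\mathcal U$ on $M$. Let $(b_1,b_2)$ realize the average type of $\mathcal U\otimes\mathcal U$ over $Ma$. If $b$ lies in the component of $a$, so do $b_1$ and $b_2$. Let $Y$ be the union of a chain of links joining them.

The ultrapower of $M$ by $\mathcal U\otimes\mathcal U$ is $\aleph_1$-saturated. So some function $f(x_1,x_2)$ represents in it a tuple with the type of $Y$ over $M$, with the projections in the roles of $b_1,b_2$. In the ultrapower by $\mathcal U^{\otimes n}$, let $Y_i$ be represented by $f(x_i,x_{i+1})$, for $1\le i<n$. Realize the joint type of these tuples over $M$ in $\Omega$. Each $Y_i$ has the type of $Y$ over $M$, and consecutive ones overlap.

Functions of $x_1,\dots,x_i$ are independent of functions of $x_{i+1},\dots,x_n$. Hence
$$Y_1\cup\dots\cup Y_{i-1}\ \perp\ Y_{i+1}\cup\dots\cup Y_{n-1}.$$
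Each element therefore lies in at most two of the $Y_i$. For a link within their union, the indices of the $Y_i$ that it meets form an interval with at most $2r$ members. So the elements represented by $x_1$ and $x_n$ are joined within this union, but only by chains of at least $(n-1)/2r$ links. This contradicts Prop. 22 for large $n$. ∎

It follows that every type over $M$ of an element outside $M$ is realized in infinitely many components.

A *base* of $X\subseteq\Omega$ is a finite set $C$ disjoint from $X$ such that the qf type over $C$ of a tuple from $X$ determines its qf type over $\Omega\setminus X$.

**Proposition 24 (Definability and Bases).** The component $B$ of an element $a\notin M$ is definable over $Ma$ and has a base contained in $M$.

*Proof.* A *limit* of a sequence of tuples is a realization of the limit of their types over $Ma$, along a fixed non-principal ultrafilter. By Prop. 23, limits of elements of $M$ lie outside $B$.

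The set $B$ is a union of types over the countable set $Ma$. To show that it is type-definable over $Ma$, it suffices to show that it is closed under limits. Let $b_n\in B$. By Prop. 22 there are tuples $\bar y_n$ of a fixed length that begin with $a,b_n$ and enumerate a chain of links. Every partition of the coordinates into two non-empty parts gives dependent tuples $\bar u_n,\bar v_n$. Choose witnesses $\chi_n,\bar c_n$ as in (I3) for every partition, and take a joint limit of all these tuples.

Suppose the limit of the $b_n$ lies outside $B$. Partition the coordinates according to whether their limits lie in $B$. For the formula $\chi$ that equals almost all $\chi_n$, we obtain $\chi(\bar u,\bar v,\bar c)$ with $\bar u$ inside $B$ and $\bar v\bar c$ outside. By independence, $\chi(\bar m,\bar v,\bar c)$ holds for some $\bar m$ from $M$. Then $\chi(\bar m,\bar v_n,\bar c_n)$ holds for almost all $n$, contrary to (I3).

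Next choose $a_1,a_2$ with the type of $a$ over $M$, in two further components $B_1,B_2$. An automorphism over $M$ maps $a$ to $a_j$ and $B$ to $B_j$. Use it on $B$, its inverse on $B_j$, and the identity elsewhere. By (I2) this is again an automorphism. Therefore $b\notin B$ if and only if $a$ has the same type over $Mb$ as $a_1$ or as $a_2$. So the complement of $B$ is type-definable too. By compactness, $B$ is definable over $Ma$.

Finally, write $M$ as an increasing union of finite sets $C_n$, and suppose none is a base. By (I2), the qf type over $M$ of a tuple from $B$ determines that over $\Omega\setminus B$. So there are tuples $\bar b_n,\bar b'_n$ from $B$, of length at most $r$, that have the same qf type over $C_n$ but are distinguished by an atom with parameters from $M$. Their limits lie in $B$ and have the same qf type over $M$. They are distinguished by an atom with parameters outside $B$. This contradicts (I2). ∎

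### 7.3 Assembling a Tree-Model

Call $X\subseteq\Omega$ *good* if it has a tree-model in the sense of Def. 8. Singletons are good.

**Proposition 25 (Closure Properties).**

(i) A subset of a good set is good if it has a base.

(ii) A union of two good sets is good.

(iii) If the component $B$ of $a$ over $M$ is good, then some formula in the type of $a$ over $M$ defines a subset of a good set.

*Proof.* Given a tree-model of $X$ and a finite set $C$, we can *refine by $C$*: add to each label the relations $\sim_i$ between the element and the members of $C\cap X$. Patterns then determine qf types over $C\cup(\Omega\setminus X)$. Refining by a base and restricting to the subset proves (i).

(ii) Let $X,X'$ be good and $Z=X'\setminus X$. Choose one tuple from $X$ for each realized pattern of length at most $r$. Refine the tree-model of $X'$ by the entries of these tuples, and restrict it to $Z$. Place the trees of $X$ and $Z$ under a new root, with equal heights and disjoint labels. Suppose $\bar x\bar z$ and $\bar x'\bar z'$ have the same pattern, and let $\bar x_0$ be the chosen tuple for the pattern of $\bar x$. Then $\bar x\bar z$, $\bar x_0\bar z$, $\bar x_0\bar z'$ and $\bar x'\bar z'$ have the same qf type over $\Omega\setminus(X\cup X')$.

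(iii) Let $\beta(x,a)$ define $B$, where $\beta$ is over $M$, and let $B_{a'}$ be the set defined by $\beta(x,a')$. Let $C\subseteq M$ be a base of $B$. A *sort* is a qf type over $C$ of a tuple of length at most $r$. For suitable $h,m$, any two realizations $a',a''$ of the type of $a$ over $M$ satisfy the following.

1. $a'\in B_{a'}$, the set $B_{a'}$ misses $C$, and $B_{a'},B_{a''}$ are equal or disjoint.
2. The same sorts are realized in $B_{a'}$ as in $B$.
3. Tuples of the same sort from $B_{a'}$ and from $B_{a''}$ have the same qf type over $\Omega\setminus(B_{a'}\cup B_{a''})$.
4. The structure on $B_{a'}$ whose relations are the sorts has an $(h,m)$-tree-model.

Item 3 follows from (I2), since such tuples have the same qf type over $M$. All four items are first-order, the last by Prop. 9. By compactness they hold for all $a',a''$ satisfying some formula $\pi$ in the type of $a$.

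Let $X$ be the union of the *blocks* $B_{a'}$ with $\pi(a')$. There are infinitely many blocks, and $X$ contains all solutions of $\pi$. Place the tree-models from item 4 under a new root, and include each block's table in its labels.

Two tuples of length at most $r$ with the same pattern split into pieces in distinct blocks, with corresponding pieces of the same sort. By item 2, choose pieces of these sorts in fresh, distinct blocks. By item 3, the pieces of either tuple can be replaced by the fresh ones, one at a time, without changing the qf type over $\Omega\setminus X$. So $X$ is good. ∎

*Proof (Proposition 19).* Suppose $\Omega$ is not good. We construct models $M_0\subseteq M_1\subseteq\dots$ and sets $D_0\supseteq D_1\supseteq\dots$ such that $D_i$ is not good, has a base, is definable over $M_i$, and satisfies $D_i\perp_{M_i}\Omega\setminus D_i$. Start with $D_0=\Omega$ and any $M_0$.

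Every component over $M_i$ that meets $D_i$ is contained in it. If all these components were good, Prop. 25(iii) and compactness would cover $D_i$ by finitely many good sets. Then $D_i$ would be good by (ii) and (i). So let $D_{i+1}\subseteq D_i$ be a component over $M_i$ that is not good. Choose $M_{i+1}\supseteq M_i$ containing one of its elements. By Prop. 24, $D_{i+1}$ is definable over $M_{i+1}$ and has a base $C\subseteq M_i$.

To check independence, take $\bar b$ from $D_{i+1}$ and $\bar m$ from $D_{i+1}\cap M_{i+1}$. By elementarity there is $\bar b'$ from $D_{i+1}\cap M_{i+1}$ such that $\bar b'\bar m$ and $\bar b\bar m$ have the same qf type over $C$. They then have the same qf type over $\Omega\setminus D_{i+1}$, as required.

By saturation choose $a\in\bigcap_iD_i$. It lies outside $M_\omega=\bigcup_iM_i$. Let $B$ be its component over $M_\omega$. Since $B$ has a base, its tuples of length at most $r$ have finitely many qf types over $\Omega\setminus B$. By independence, these types are definable over $M_\omega$, and the finitely many parameters needed lie in some $M_i$.

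Let a qf formula over $M_i$ hold of such a tuple $\bar b$ and of a tuple $\bar w$ outside $B$. Applying elementarity to the definition of the type of $\bar b$, we can replace $\bar w$ by a tuple from $M_i$. By (I1) and symmetry, $B\perp_{M_i}\Omega\setminus B$. So $D_{i+1}$, the component of $a$ over $M_i$, is contained in $B$. But $D_{i+1}$ meets $M_{i+1}$ and $B$ does not. ∎

### 7.4 Completing the Dichotomy

*Proof (Theorem 10).* Let $T$ be finite. Algorithm 16 shows that (b) implies (c) and gives the time bound. Statement (c) implies (a), because both solutions and finite countermodels can be enumerated.

Suppose (b) fails. Represent functions by their graphs, and let $T_\forall$ be the set of universal consequences of the resulting theory. Its models are the substructures of models of that theory. It does not have bounded shrub-depth, so by Prop. 19 it has long paths. Relativize the formula that witnesses this to a new unary predicate. Then $T$ has long paths over the extended vocabulary, and Prop. 18 gives undecidability.

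Now let $T$ be universal and relational. If (b) holds, $T$ is finitely axiomatizable by Prop. 9. Then (a) and (c) hold, and $\mathrm{SOL}(T)$ is decidable. If (b) fails, $T$ itself has long paths by Prop. 19. So $\mathrm{SOL}(T)$ is undecidable and (a) fails.

It remains to refute (c) in this case, without assuming that $T$ is finite. By Prop. 9, every $(h,m)$ is insufficient for some finite model of $T$. Consider the problem
$$F=\forall\bar z\,(\mathrm{LAYERS}\land\mathrm{CLOSED}),$$
in which LAYERS demands REACH and a last level. Such problems are solved by every finite model, but a single one of them need not be unsolvable modulo $T$. The argument from undecidability applies only when the finite models of $T$ can be enumerated and $T$ is recursively axiomatizable, since then (c) implies (a).

**Restriction.** For *infinite* universal $T$, we have therefore proved the implication from (c) to (b) only when the finite models of $T$ form a decidable class. That assumption gives both required enumerations. In the last sentence of Theorem 10, condition (c) is to be included among the equivalent statements only under this assumption. The equivalence of (a), (b) and the decidability of $\mathrm{SOL}(T)$, and the implication from (b) to (c), hold for all universal relational $T$. ∎

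## 8 Conclusion

With unknowns of unrestricted arity, a decision procedure for first-order solvability can exist only if every failure is visible in a finite or ω-categorical model. For finitely axiomatized theories with free unary predicates and constants, finite models must already suffice, and they do so exactly at bounded shrub-depth. In that case, a search for symmetric solutions over finite domains, followed by a fixed number of rounds of interpolation, constructs a solution whenever one exists. The rigorous solution of [19] can then be applied to obtain a most general one.

Some questions remain. Without free unary predicates, the structural dichotomy does not extend to all finite theories: dense linear orders and vector spaces over a fixed finite field have decidable solvability and unbounded shrub-depth. Theorem 5 covers these cases, but a structural classification of universal theories with function symbols is not given here. We also do not determine the exact complexity at each depth, or the boundary for a prescribed bound on the arity of the unknowns.
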